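\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{Subject-Level Prediction Bands and Maximum Agreement Prediction for Monotone Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies error limits for converting the readings of one instrument into those of another, when the conversion is applied to subjects unlike those on whom it was fitted. We assume that the two readings are independent given a one-dimensional latent trait, that each is stochastically increasing in the trait, and that the same measurement laws apply to old and new subjects. From the ranks of $n$ reference pairs we construct a prediction band with finite-sample coverage at least $1-\alpha$ at \emph{every} value of the trait, hence in every population. Its width is minimax rate optimal over classes with Weibull-type error tails and a regular trait density. As $\alpha\to0$, with small errors and enough data, it attains the exact minimax constant, which for sub-Gaussian errors is $\sqrt2$ times that of the Bland--Altman limits. The underlying inequality also extends the Gini--Frisch bounds to nonlinear measurement models, for a class of smooth, totally positive observed densities. When the observed distribution is a known multivariate normal, it follows that the maximum agreement linear predictor is asymptotically minimax among all predictors, for mean-squared prediction error, as the permitted population shift grows. The least-squares predictor is not.
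\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Whenever a new scanner, assay or questionnaire replaces an old one, readings $X$ from one instrument must be converted into readings $Y$ from the other. The conversion formula is fitted on a reference sample, and is then used on one subject at a time, often in another population. What can be promised to that subject?

Kim, Chauss\'e, Bottai, Doros, Giurcanu, Luta and Pe\~na \cite{Kim} approach conversion through the maximum agreement linear predictor (MALP), which maximizes the concordance correlation coefficient (CCC) of Lin \cite{Lin}. If $\gamma>0$ is the multiple correlation of $Y$ with $X$, the least-squares linear predictor (LSLP) and the MALP are
\begin{equation}
\label{predictors}
\tilde Y^\dagger(x)=\mu_Y+\Sigma_{YX}\Sigma_{XX}^{-1}(x-\mu_X)
\quad\text{and}\quad
\tilde Y^\star(x)=\mu_Y+\frac1\gamma\{\tilde Y^\dagger(x)-\mu_Y\}.
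\end{equation}
Their work leaves two difficulties. The prediction interval that they derive from the MALP requires normality and turns out to be centered at the LSLP. Also, each predictor wins under the criterion that defines it, so their comparison gives no reason to use the MALP to someone who cares about squared error.

We address both difficulties by using a premise that is stated in \cite{Kim} but does not enter the analysis there: agreement is meaningful only when $X$ and $Y$ measure the same trait. A standard nonparametric form of this premise is the following; see Holland and Rosenbaum \cite{HR}.

\begin{defn}
\label{def:model}
A \emph{monotone measurement model} is a family $\cM=\{(F_t,G_t):t\in\R\}$ of pairs of distribution functions such that $F_t(x)$ and $G_t(y)$ are nonincreasing in $t$ for all $x$ and $y$. A subject with trait $t$ yields independent readings $X\sim F_t$ and $Y\sim G_t$, whose joint law is denoted by $\PP_t$. Given their traits, different subjects are independent.
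\end{defn}

The traits are never observed. The instruments may respond nonlinearly, and their errors may be discrete, skewed, heavy-tailed or heteroscedastic. We observe reference pairs $(X_i,Y_i)$, $i=1,\ldots,n$, from subjects with traits $t_1,\ldots,t_n$, and we wish to predict $Y_0$ from $X_0$ for a new subject with trait $t_0$. A \emph{band} is a set $B\subseteq\R^2$ that depends measurably on the reference pairs. Its prediction set at $x$ is $B(x)=\{y:(x,y)\in B\}$.

\begin{defn}
\label{def:valid}
A band has \emph{subject-level coverage} $1-\alpha$ if $\PP\{Y_0\in B(X_0)\}\ge1-\alpha$ for every monotone measurement model and all fixed $t_0,t_1,\ldots,t_n$.
\end{defn}

The eye study analyzed in \cite{Kim} shows why this requirement matters. Abedi et al.\ \cite{Abedi} derived a conversion between two tomography devices from healthy subjects, and the sample correlation was $0.783$. Suppose that the readings are exactly bivariate normal with this correlation. The data cannot then reveal how the measurement error is divided between the devices. If it all belongs to $X$, the usual $95\%$ prediction interval covers a subject three standard deviations from the mean with probability about $0.55$. Further out, its coverage tends to zero.

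It is not obvious that a useful band can satisfy Definition \ref{def:valid}. The model is not identified, and we do not even know which reference subjects lie above or below the new one. We establish the following results.

\begin{itemize}
\item[(i)] An explicit rank-based band $\hat B$ has subject-level coverage for every $n$. With high probability, a second version covers at all trait values simultaneously (Theorem \ref{thm:coverage}).

\item[(ii)] Suppose that, on an unknown common scale, the reference traits have a regular density and the differences $X-Y$ have conditional tails at most $2\exp\{-(u/\tau)^\kappa\}$. In the interior of the trait range, the smallest possible worst-case half-width is of order $\tau\log^{1/\kappa}(1/\alpha)+1/(n\alpha)$, provided that this quantity is small and $\alpha\le1/16$. When $\alpha\to0$ and the first term dominates, the half-width is
\[
\{1+o(1)\}\,\max\{1,2^{1-1/\kappa}\}\;\tau\log^{1/\kappa}(1/\alpha).
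\]
The band $\hat B$ attains both the order and the constant without knowing $\tau$, $\kappa$ or the scale (Theorem \ref{thm:width}).

\item[(iii)] For a class of smooth, totally positive densities that includes the normal, the readings of every subject concentrate near the region between the direct and reverse regression curves. This holds whichever monotone model produced the density (Theorem \ref{thm:frisch}).

\item[(iv)] Suppose that the observed distribution is a known multivariate normal, and that the standardized trait may have root mean square up to $m$ in the new population. The minimax root mean-squared prediction error over all predictors is $\sigma_Y\{(1-\gamma)m+O(1)\}$, and the MALP attains it. The worst-case error of the LSLP is at least $\sigma_Y(1-\gamma^2)m$ (Theorem \ref{thm:malp}).
\end{itemize}

Section \ref{sec:review} reviews related work. Section \ref{sec:bands} proves the inequality on which the paper rests and defines the band. Section \ref{sec:properties} treats its coverage and width, with one proof deferred to the Appendix. Section \ref{sec:malp} relates the results to the MALP and the LSLP, and Section \ref{sec:conclusions} lists limitations and open problems.

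\section{Literature Review}
\label{sec:review}

Bottai et al.\ \cite{Bottai} found the predictor that maximizes the CCC under a known distribution, and \cite{Kim} developed the sampling theory of its linear version. Vallejos \cite{Vallejos} gives a recent survey of agreement coefficients. Bland and Altman \cite{BA} objected that correlations depend on the heterogeneity of the sample, and proposed limits of agreement based on the differences $X-Y$. Those limits describe a subject drawn from the reference population, unless the law of the difference is assumed to be the same at all trait values. In test equating, dependence on the population is studied by Dorans and Holland \cite{DH}. Three further lines of work are close to ours.

\begin{itemize}
\item[(i)] \emph{Errors in variables and calibration.} In a linear model with uncorrelated errors, the true slope lies between the direct and reverse regression slopes. This is due to Gini \cite{Gini} and Frisch \cite{Frisch}; see \cite{KL,Erickson} for linear extensions. For one predictor, the MALP slope is the geometric mean of these bounds. The choice between the two regressions is an old question in calibration \cite{Krutchkoff}, where Scheff\'e \cite{Scheffe} gave parametric bands for repeated use. Nonlinear errors-in-variables models can be identified from an instrumental variable under completeness conditions \cite{HS}, or, with some exceptions, from independence of additive errors \cite{SH}. We assume neither, and our model remains unidentified.

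\item[(ii)] \emph{Distribution-free prediction.} Conformal prediction gives coverage on average over the reference population \cite{VGS}. Informative coverage conditional on a continuous $X_0$ is impossible without assumptions \cite{Vovk,LW,BCRT}. Weighted methods handle covariate shift \cite{TBCR} or label shift \cite{PR}, given the type of shift and known or estimated weights. Choi \cite{Choi} considers shifts that preserve the law of a proxy given the outcome and its context. Adaptation to a shift in a latent variable has been based on auxiliary variables that restore identification \cite{Alab}. Definition \ref{def:valid} conditions on the trait, not on $X_0$, and allows no information about the new population.

\item[(iii)] \emph{Order-restricted inference.} The closest methods are the confidence bands of D\"umbgen and Johns \cite{DJ} and D\"umbgen and L\"uthi \cite{DL} for isotonic quantile curves. They count signs among observations on one side of a point, which requires the ordering variable to be observed. We borrow their use of counts and their quantile coupling. The martingale bound in Lemma \ref{lem:ville} follows an argument used in multiple testing by Katsevich and Ramdas \cite{KR}, and we combine two $p$-values by Fisher's product rule.
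\end{itemize}

The new step is Theorem \ref{thm:quadrant}, which eliminates the unobserved order. We know of no earlier nontrivial band that satisfies Definition \ref{def:valid}.

\section{Subject-Level Prediction Bands}
\label{sec:bands}

\subsection{The Quadrant Inequality: Known Distribution}

Write $A_t(x)=\PP_t\{X\ge x\}$, which is nondecreasing in $t$. A \emph{population} is a probability distribution $\pi$ of traits. We call $(\cM,\pi)$ a \emph{representation} of the observed distribution $\int\PP_t\,\pi(dt)$. The observed probability of a lower-right quadrant is
\[
H(x,y)=\PP\{X\ge x,\,Y\le y\}=\int A_s(x)\,G_s(y)\,\pi(ds).
\]

\begin{theo}[Quadrant inequality]
\label{thm:quadrant}
In any representation, let $t,x,y\in\R$, and put $a=A_t(x)$ and $b=G_t(y)$. Then, for all $x',y'\in\R$,
\begin{equation}
\label{quadrant}
ab\,H(x',y')\le a\,H(x',y)+b\,H(x,y').
\end{equation}
\end{theo}

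\begin{proof}
If $s\le t$, then $b\le G_s(y)$, so $ab\,A_s(x')G_s(y')\le a\,A_s(x')G_s(y)$. If $s>t$, then $a\le A_s(x)$, so $ab\,A_s(x')G_s(y')\le b\,A_s(x)G_s(y')$. In either case the left side is at most the sum of the two right sides. Integrate with respect to $\pi(ds)$.
\end{proof}

The trait $t$ need not lie in the support of $\pi$. To see the meaning of the inequality, suppose that some subject often reads high on $X$ and low on $Y$. Then everyone above that subject often reads high on $X$, and everyone below often reads low on $Y$. Subjects with intermediate readings must belong to one of the two groups, so they too produce discrepant pairs. A discrepancy in a single subject is therefore visible in the population.

We will apply the inequality at the subject's own readings, where $a$ and $b$ are independent $p$-values. Let $\psi(c)=c\{1+\log(1/c)\}$ for $0<c\le1$, and $\psi(c)=1$ for $c>1$. For $\alpha\in(0,1)$, let $c_\alpha$ solve $\psi(c_\alpha)=\alpha/4$, and put
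\begin{equation}
\label{accept}
\cA_\alpha=\{(a,b)\in[\alpha/8,1]^2:\ ab\ge c_\alpha\}.
\end{equation}

\begin{lemm}
\label{lem:fisher}
Let $a$ and $b$ be independent random variables in $[0,1]$ with $\PP\{a\le u\}\le u$ and $\PP\{b\le u\}\le u$ for all $u\ge0$. Then $\PP\{ab\le c\}\le\psi(c)$ and $\PP\{(a,b)\notin\cA_\alpha\}\le\alpha/2$. Under $\PP_t$, the pair $(A_t(X),G_t(Y))$ satisfies these conditions.
\end{lemm}

\begin{proof}
Both events are decreasing in $(a,b)$, so we may replace $a$ and $b$ by independent uniform variables. The product then has distribution function $\psi$, and the second probability is at most $2(\alpha/8)+\psi(c_\alpha)$. The last statement follows from the probability integral transform and the independence of $X$ and $Y$ under $\PP_t$.
\end{proof}

\subsection{The Band: Unknown Distribution}

Let $N(x,y)=\#\{i\in\{1,\ldots,n\}:X_i\ge x,\ Y_i\le y\}$, and fix constants $r\ge1$ and $K\ge1$. The basic choice is $(r,K)=(1,2)$.

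\begin{defn}
\label{def:band}
A pair $(a,b)\in[0,1]^2$ is \emph{compatible} with the point $(x,y)$ if
\begin{equation}
\label{compatible}
ab\,N(x',y')\le Ka\{r+N(x',y)\}+Kb\{r+N(x,y')\}\qquad\text{for all }x',y'\in\R.
\end{equation}
Let $\hat B^-$ be the set of points with which some pair in $\cA_\alpha$ is compatible. Let $\hat B^+$ be the set obtained in the same way with the roles of the two instruments interchanged. The band is $\hat B=\hat B^-\cap\hat B^+$.
\end{defn}

The right side of (\ref{compatible}) is nonincreasing in $x$ and nondecreasing in $y$. Hence $\hat B^-$ is closed under moving up or left, and $\hat B^+$ is closed under moving down or right. Every vertical or horizontal section of $\hat B$ is therefore an interval, possibly empty or unbounded, and the same band serves for conversion in both directions. For a given point, (\ref{compatible}) amounts to at most $(n+1)^2$ linear constraints on $(1/a,1/b)$.

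The band depends only on ranks, so it is equivariant under strictly increasing transformations of either instrument. If $X$ is a vector, it may be replaced by any fixed score that is stochastically increasing in the trait. The score may be a prediction function trained on separate data, as long as it has this property.

\section{Finite-Sample Properties of the Band}
\label{sec:properties}

\subsection{Coverage}

\begin{lemm}
\label{lem:ville}
Let $S_k$ be the partial sums of a finite sequence of independent Bernoulli variables whose means are all at least $b>0$. Put $M=\max\{1,\max_k bk/(r+S_k)\}$. Then $\PP\{M>1+\theta\}\le e^{-r\theta}$ for every $\theta\ge0$.
\end{lemm}

\begin{proof}
A Bernoulli variable $\xi$ with mean at least $b$ satisfies $\E[e^{-\theta\xi}]\le\exp\{-b(1-e^{-\theta})\}$. Thus $\exp\{bk(1-e^{-\theta})-\theta S_k\}$ is a nonnegative supermartingale that starts at $1$. Since $(1+\theta)(1-e^{-\theta})\ge\theta$, it is at least $e^{r\theta}$ whenever $bk>(1+\theta)(r+S_k)$. The maximal inequality for nonnegative supermartingales gives the result.
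\end{proof}

\begin{theo}[Coverage]
\label{thm:coverage}
Consider any monotone measurement model, any $n\ge1$, and any fixed traits $t_1,\ldots,t_n$.
\begin{itemize}
\item[(a)] If $K\ge1+1/r$, then $\PP\{Y_0\in\hat B(X_0)\}\ge1-\alpha$ for every $t_0\in\R$.
\item[(b)] If $\delta\in(0,1)$, $K\ge4$ and $r\ge\log(4n^2/\delta)$, then, with probability at least $1-\delta$ over the reference pairs,
\[
\inf_{t\in\R}\PP_t\{(X,Y)\in\hat B\}\ge1-\alpha .
\]
On the same event, $\hat B$ contains every point $(x,y)$ such that, for some $t$, $x$ is a median of $F_t$ and $y$ is a median of $G_t$.
\end{itemize}
\end{theo}

\begin{proof}
For a trait value $t$, call $\{i\ge1:t_i\le t\}$ the lower group and $\{i\ge1:t_i>t\}$ the upper group. Let $n_1(x')$ count the members of the lower group with $X_i\ge x'$, and let $n_2(y')$ count the members of the upper group with $Y_i\le y'$. Then
\begin{equation}
\label{split}
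N(x',y')\le n_1(x')+n_2(y').
\end{equation}

(a) Take $t=t_0$ and condition on $(X_0,Y_0)=(x,y)$. Put $a=A_t(x)$ and $b=G_t(y)$, which are almost surely positive. List the lower group in decreasing order of $X_i$, breaking ties by index. Given these $X_i$, the indicators $1\{Y_i\le y\}$ are independent, with means $G_{t_i}(y)\ge b$. Let $M_1$ be the variable of Lemma \ref{lem:ville} for this sequence, with $M_1=1$ if the group is empty. The members with $X_i\ge x'$ form an initial segment of the list, and at most $N(x',y)$ of them have $Y_i\le y$. Hence
\[
n_1(x')\le M_1\{r+N(x',y)\}/b\qquad\text{for all }x'.
\]
Now list the upper group in increasing order of $Y_i$ and use the indicators $1\{X_i\ge x\}$, whose means are at least $a$. This gives a variable $M_2$ with
\[
n_2(y')\le M_2\{r+N(x,y')\}/a\qquad\text{for all }y'.
\]
By (\ref{split}), the pair
\begin{equation}
\label{deflated}
\big(\min\{1,Ka/M_2\},\ \min\{1,Kb/M_1\}\big)
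\end{equation}
is compatible with $(x,y)$. So $(X_0,Y_0)\in\hat B^-$ whenever this pair lies in $\cA_\alpha$.

Given $(X_0,Y_0)$, the variables $M_1$ and $M_2$ are independent, because they are functions of disjoint groups of subjects. By Lemma \ref{lem:ville}, $M_j$ is conditionally stochastically smaller than $1+E_j/r$, where $E_1$ and $E_2$ are standard exponential variables independent of each other and of all readings. Replacing $M_j$ by $1+E_j/r$ can therefore only increase the probability that (\ref{deflated}) lies outside $\cA_\alpha$. After this replacement the two coordinates are unconditionally independent. For $0\le u<1$, the first satisfies
\[
\PP\Big\{\frac{KA_t(X_0)}{1+E_2/r}\le u\Big\}\le\frac uK\,\E[1+E_2/r]\le u,
\]
and the second satisfies the same bound. Lemma \ref{lem:fisher} gives $\PP\{(X_0,Y_0)\notin\hat B^-\}\le\alpha/2$. Definition \ref{def:model} is symmetric in the instruments, so the same holds for $\hat B^+$.

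(b) Apply the quantile transformation to $Y_i$ and $-X_i$. We may thus assume that there are independent uniform variables $U_i,U_i'$ such that, for all $x$ and $y$,
\[
Y_i\le y\iff U_i\le G_{t_i}(y),\qquad X_i\ge x\iff U_i'\le A_{t_i}(x).
\]
As $t$ varies, at most $n$ nonempty lower groups occur. List each in decreasing order of $X_i$. For each group and each $j=1,\ldots,n$, apply Lemma \ref{lem:ville} with $\theta=1$ to the indicators $1\{U_i\le2^{-j}\}$. Outside an event of probability $n^2e^{-r}\le\delta/4$, all these sequences satisfy $2^{-j}k\le2(r+S_k)$ for all $k$.

Outside that event, take any $t,x',y$, and put $b=G_t(y)$. If $b\ge2^{-n}$, choose $j\in\{1,\ldots,n\}$ with $2^{-j}\le b\le2^{1-j}$. In the lower group, $U_i\le2^{-j}$ implies $Y_i\le y$, so
\[
b\,n_1(x')\le4\{r+N(x',y)\}.
\]
If $b<2^{-n}$, this inequality is trivial. Likewise, outside another event of probability at most $\delta/4$, we have $A_t(x)\,n_2(y')\le4\{r+N(x,y')\}$ for all $t,x,y'$. By (\ref{split}), $(A_t(x),G_t(y))$ is then compatible with $(x,y)$ for all $t,x,y$. Thus, for every $t$,
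\[
\hat B^-\supseteq\{(x,y):(A_t(x),G_t(y))\in\cA_\alpha\}.
\]
The set on the right has $\PP_t$-probability at least $1-\alpha/2$, by Lemma \ref{lem:fisher}. It contains each pair of medians, because $[1/2,1]^2\subseteq\cA_\alpha$. The same argument for $\hat B^+$ uses the remaining $\delta/2$.
\end{proof}

Part (a) holds for all fixed traits, so it also holds for random traits with any joint distribution. Part (b) allows one fitted band to be used repeatedly. It also makes $\hat B$ a simultaneous confidence band for the true conversion curve, that is, the curve traced by the two medians.

\subsection{Minimax Width}

The whole plane also has subject-level coverage, so we must show that $\hat B$ is narrow. Fix $\tau>0$, $\kappa>0$ and $\Lambda\ge2$, and write $S(u)=\exp\{-(u/\tau)^\kappa\}$. Let $\cP$ be the class of pairs $(\cM,\pi)$ with the following properties.
\begin{itemize}
\item[(C1)] $\pi$ has a density that is at most $\Lambda$ on $\R$ and at least $1/\Lambda$ on $[-1,1]$.
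\item[(C2)] For $\pi$-almost every $t$, the number $t$ is a median of both $F_t$ and $G_t$.
\item[(C3)] For $\pi$-almost every $t$, $\PP_t\{|X-Y|\ge u\}\le2S(u)$ for all $u\ge0$.
\end{itemize}
Condition (C2) fixes the scale on which width is measured. If each instrument's median is an increasing bijection of $\R$ as a function of $t$, then (C2) holds once the readings are transformed by the inverse bijections. Since $\hat B$ is equivariant, these transformations need not be known. The conditions concern the reference population only, and coverage is still required in every monotone model.

Let the reference traits be independent draws from $\pi$, and fix $\zeta\in(0,1/2]$. The \emph{radius} $\rad(B)$ of a band is the infimum of all $w$ such that
\[
\PP\{B(x)\subseteq[x-w,x+w]\}\ge1-\zeta\qquad\text{for all }|x|\le1/2\text{ and all }(\cM,\pi)\in\cP .
\]
Put $k_\kappa=\max\{1,2^{1-1/\kappa}\}$.

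\begin{theo}[Minimax width]
\label{thm:width}
\leavevmode
\begin{itemize}
\item[(a)] If $\alpha\le1/8$, every band with subject-level coverage $1-\alpha$ satisfies
\[
\rad(B)\ge\min\left[\frac12,\ \max\left\{k_\kappa\tau\log^{1/\kappa}\frac1{8\alpha},\ \frac1{10n\alpha}\right\}\right].
\]
\item[(b)] For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\kappa,\Lambda,\zeta)$ such that, for all $n,\tau,\alpha,r,K$,
\begin{equation}
\label{upper}
\rad(\hat B)\le(1+\varepsilon)\,k_\kappa\tau\log^{1/\kappa}\frac1\alpha+CK\Big(\tau+\frac r{n\alpha}\Big),
\end{equation}
provided that the right side is at most $1/2$.
\end{itemize}
\end{theo}

\begin{proof}
See Appendix \ref{app:width}.
\end{proof}

\begin{coro}
\label{cor:width}
Fix $\kappa,\Lambda,\zeta$, take $(r,K)=(1,2)$, and write $w_\alpha=\tau\log^{1/\kappa}(1/\alpha)$. Let $\rad^*$ be the infimum of the radii of all bands with subject-level coverage $1-\alpha$.
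\begin{itemize}
\item[(a)] If $\alpha\le1/16$ and $w_\alpha+1/(n\alpha)$ is below a sufficiently small constant, then $\rad^*$ and $\rad(\hat B)$ are both within constant factors of $w_\alpha+1/(n\alpha)$.
\item[(b)] If $\alpha\to0$, $w_\alpha\to0$ and $n\alpha w_\alpha\to\infty$, then $\rad^*/w_\alpha\to k_\kappa$ and $\rad(\hat B)/w_\alpha\to k_\kappa$.
\end{itemize}
\end{coro}

\begin{proof}
Combine Theorems \ref{thm:coverage}(a) and \ref{thm:width}. For (a), use $\log\{1/(8\alpha)\}\ge\frac14\log(1/\alpha)$ for $\alpha\le1/16$. For (b), note that $\tau/w_\alpha\to0$, and let $\varepsilon\downarrow0$.
\end{proof}

Someone who knew the common scale and the bound (C3), and who wanted coverage only within the reference population, would use the half-width $\tau\log^{1/\kappa}(2/\alpha)\sim w_\alpha$. Thus $k_\kappa$ is the exact asymptotic price of covering every subject without that knowledge. Differences that are sub-Gaussian with parameter $\sigma$ correspond to $\kappa=2$ and $\tau=\sqrt2\sigma$. The minimax half-width is then asymptotic to $\sqrt2\,z_{\alpha/2}\sigma$, against $z_{\alpha/2}\sigma$ for the Bland--Altman limits, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. For $\kappa\le1$ there is no first-order price.

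Taking $\alpha=1/2$, $K=4$ and $r=\log(4n^2/\delta)$ in (\ref{upper}) also shows that the confidence band for the true conversion curve has radius $O(\tau+r/n)$ over $\cP$, when this quantity is small.

\section{Relation to the MALP and the LSLP}
\label{sec:malp}

\subsection{Direct and Reverse Regression}

Suppose that the observed distribution has a density $e^{-Q}$ on $\R^2$, where $Q$ is twice continuously differentiable and, for some $L>0$,
\begin{equation}
\label{hessian}
0\le Q_{xx}\le L,\qquad 0\le Q_{yy}\le L,\qquad 0\le-Q_{xy}\le L .
\end{equation}
The set $\{Q_y=0\}$ is the modal regression of $Y$ on $X$, and $\{Q_x=0\}$ is the modal regression of $X$ on $Y$. The function
\[
D(x,y)=\min\{Q_x(x,y),\,-Q_y(x,y)\}/\sqrt L
\]
is positive exactly at the points that lie below the first curve and to the right of the second.

\begin{theo}[Nonlinear Gini--Frisch bounds]
\label{thm:frisch}
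Assume (\ref{hessian}).
\begin{itemize}
\item[(a)] In every representation, for every $t$ and every point with $D(x,y)>0$,
\[
\PP_t\{X\ge x,\,Y\le y\}\le4e^{-D(x,y)^2/3}.
\]
Consequently, $\PP_t\{D(X,Y)\ge u\}\le\psi(4e^{-u^2/3})$ for all $u>0$.
\item[(b)] Suppose that the reference pairs are independent draws from $e^{-Q}$, that $K$ and $\alpha$ are fixed, and that $r=o(n)$. Then any fixed point with $D(x,y)>\{3\log(4K^2/c_\alpha)\}^{1/2}$ lies outside $\hat B$ for all large $n$, almost surely.
\end{itemize}
Both statements also hold with the instruments interchanged.
\end{theo}

\begin{proof}
Fix $(x,y)$ with $D=D(x,y)>0$. For $\theta_1,\theta_2\ge0$, put $x'=x-\theta_1D/\sqrt L$ and $y'=y+\theta_2D/\sqrt L$. If $\xi\ge x'$, $\upsilon\le y'$ and $0\le w\le x-x'$, then (\ref{hessian}) gives
\[
Q_x(\xi+w,\upsilon)\ge Q_x(x'+w,y')\ge\sqrt L\,D(1-\theta_1-\theta_2)+Lw .
\]
Integrating over $w$ yields $Q(\xi+x-x',\upsilon)-Q(\xi,\upsilon)\ge I_1$, where $I_1=D^2\theta_1(1-\theta_2-\theta_1/2)$. Hence $H(x,y')\le e^{-I_1}H(x',y')$. A downward shift gives, in the same way, $H(x',y)\le e^{-I_2}H(x',y')$, where $I_2=D^2\theta_2(1-\theta_1-\theta_2/2)$.

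Now restrict $(\theta_1,\theta_2)$ to the arc $\theta_1+\theta_2+\sqrt{\theta_1\theta_2}=1$, which joins $(1,0)$ to $(0,1)$. On this arc $\sqrt{\theta_1\theta_2}\le1/3$, and so
\[
I_1+I_2=\tfrac12D^2(1-3\theta_1\theta_2)\ge D^2/3 .
\]
We claim that, for $a,b\in(0,1]$ and $K'\ge1$,
\begin{equation}
\label{arc}
1\le K'\Big(\frac{e^{-I_1}}a+\frac{e^{-I_2}}b\Big)\ \text{ on the whole arc}
\quad\Longrightarrow\quad ab\le4K'^2e^{-D^2/3}.
\end{equation}
If the two terms are equal somewhere on the arc, then at that point each is at least $1/(2K')$, and multiplying them gives the claim. Otherwise, by continuity, one term is the larger throughout, say the first. At $(1,0)$ this reads $e^{-D^2/2}/a>1/b\ge1$, so $ab\le a<e^{-D^2/2}$. This proves (\ref{arc}).

(a) We may assume that $a=A_t(x)$ and $b=G_t(y)$ are positive. Dividing (\ref{quadrant}) by $ab\,H(x',y')$ gives the hypothesis of (\ref{arc}) with $K'=1$, which proves the first bound. The event $D(X,Y)\ge u$ thus implies $A_t(X)G_t(Y)\le4e^{-u^2/3}$, and Lemma \ref{lem:fisher} gives the second bound.

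(b) Choose $K'>K$ with $4K'^2e^{-D^2/3}<c_\alpha$. By the Glivenko--Cantelli theorem, $N/n\to H$ uniformly, almost surely. Along the arc, $H(x',y')$, $H(x',y)$ and $H(x,y')$ are all at least $H(x,y)>0$. So, for large $n$, every positive pair compatible with $(x,y)$ satisfies the hypothesis of (\ref{arc}). No such pair lies in $\cA_\alpha$.
\end{proof}

In particular, the pair of medians of every subject satisfies $D\le(3\log16)^{1/2}<3$, and likewise on the other side. Both regression curves are needed. Indeed, $Q_{xy}\le0$ makes each reading stochastically increasing in the other, so either $X$ or $Y$ can itself serve as the trait. The subjects then have their modes on the first or the second curve, respectively.

\subsection{Special Case: Multivariate Normal Distribution}

Let $X$ now take values in $\R^p$, $p\ge1$, and let $(Y,X)$ have a known nonsingular normal distribution with $0<\gamma<1$. With the notation of (\ref{predictors}), put
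\[
V=\frac{Y-\mu_Y}{\sigma_Y},\qquad W=\frac{\tilde Y^\star(X)-\mu_Y}{\sigma_Y},\qquad s=\sqrt{1-\gamma^2}.
\]
Then $(W,V)$ is standard bivariate normal with correlation $\gamma$. In these units the MALP is $W$ and the LSLP is $\gamma W$. The residual $X^\perp$ from regressing $X$ on $W$ is independent of $(W,V)$.

In this subsection, a representation is a family of laws $\PP_t$ for $(X,Y)$ with three properties: $X$ and $Y$ are independent under each $\PP_t$; both $W$ and $V$ are stochastically increasing in $t$; and the mixture over a trait $T\sim\mathcal N(0,1)$ is the given normal law. Taking $T$ to be standard normal merely labels subjects by their normal scores. The laws $\PP_t$ are not assumed to be normal.

Two representations always exist. In $\cM_X$ the trait is $W$, and $V\sim\mathcal N(\gamma t,s^2)$. In $\cM_Y$ the trait is $V$, and $W\sim\mathcal N(\gamma t,s^2)$. In both, $X^\perp$ is independent of $(W,V)$ and has the same law for all subjects. A change of population is a covariate shift under $\cM_X$ and a label shift under $\cM_Y$.

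Theorem \ref{thm:frisch} applies to $(W,V)$ with $L=1/s^2$ and $D=\min\{W-\gamma V,\gamma W-V\}/s$. Put
\[
\Delta=\max\big[0,\ \min\{W-\gamma V,\gamma W-V\},\ \min\{V-\gamma W,\gamma V-W\}\big].
\]
Since $\psi(c)\le2\sqrt c$, every subject in every representation satisfies
\begin{equation}
\label{delta}
\PP_t\{\Delta\ge us\}\le2\psi(4e^{-u^2/3})\le8e^{-u^2/6},\qquad u>0.
\end{equation}

\begin{coro}[Prediction interval under normality]
\label{cor:normal}
For $u>0$, let
\[
\mathcal I_u(w)=\Big[\min\Big\{\gamma w-us,\ \frac{w-us}\gamma\Big\},\ \ \max\Big\{\gamma w+us,\ \frac{w+us}\gamma\Big\}\Big].
\]
Let $\alpha<1/2$, and let $u_\alpha>0$ solve $\psi(4e^{-u_\alpha^2/3})=\alpha/2$. Then $\PP_t\{V\in\mathcal I_{u_\alpha}(W)\}\ge1-\alpha$ for every $t$ in every representation. Conversely, any closed interval that has this property, and whose endpoints are nondecreasing functions of $w$, contains $\mathcal I_{z_\alpha}(w)$.
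\end{coro}

\begin{proof}
The event $V\in\mathcal I_u(W)$ is the event $\Delta\le us$, so the first statement follows from (\ref{delta}). For the converse, let $l(w)$ be the lower endpoint. Coverage under $\cM_X$ at $t=w$ forces $l(w)\le\gamma w-z_\alpha s$. Under $\cM_Y$, a subject with $t<l(w)$ is missed whenever $W\ge w$, which forces $w-\gamma t\ge z_\alpha s$. Letting $t\uparrow l(w)$ gives $l(w)\le(w-z_\alpha s)/\gamma$. The upper endpoint is treated in the same way.
\end{proof}

The interval $\mathcal I_u$ is the convex hull of the direct prediction interval and the interval obtained by inverting the reverse regression. It always contains the MALP, and the MALP line $v=w$ is an axis of symmetry of the band. The two multipliers satisfy $u_\alpha/z_\alpha\to\sqrt{3/2}$ as $\alpha\to0$.

By contrast, the interval in Theorem 4 of \cite{Kim} converges to $\gamma W\pm z_{\alpha/2}s$ as $n\to\infty$. Under $\cM_Y$ we have $(V-\gamma W)/s\sim\mathcal N(st,\gamma^2)$, so its coverage tends to zero as $|t|\to\infty$. Setting $\gamma=0.783$ and $t=3$ gives the figure quoted in Section \ref{sec:intro}.

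We turn to point prediction. For a measurable predictor $h:\R^p\to\R$ and $m\ge1$, define
\[
R_m(h)=\frac1{\sigma_Y}\sup\Big\{\int\E_t\big[(Y-h(X))^2\big]\,\nu(dt)\Big\}^{1/2}.
\]
The supremum is over all representations and all new populations $\nu$ with $\int t^2\nu(dt)\le m^2$. The reference population has second moment $1$.

\begin{theo}[Minimax property of the MALP]
\label{thm:malp}
Under the normal distribution above, the following hold for every $m\ge1$.
\begin{itemize}
\item[(a)] Every measurable predictor satisfies $R_m(h)\ge(1-\gamma)m$.
\item[(b)] The MALP satisfies $R_m(\tilde Y^\star)\le(1-\gamma)m+7\sqrt{1-\gamma^2}$.
\item[(c)] A linear predictor with $\beta=\Cov[h(X),W]/\sigma_Y$ satisfies
\[
R_m(h)\ge m\max\{|1-\beta\gamma|,\,|\beta-\gamma|\}.
\]
The maximum exceeds $1-\gamma$ unless $\beta=1$. In particular, $R_m(\tilde Y^\dagger)\ge(1-\gamma^2)m$.
\end{itemize}
\end{theo}

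\begin{proof}
Write $\bar h=(h-\mu_Y)/\sigma_Y$.

(a) Let $t>m/\gamma$. The law of $X$ under $\cM_Y$ at trait $t$ equals its law under $\cM_X$ when the trait is drawn from $\mathcal N(\gamma t,s^2)$. Let $\|\cdot\|$ be the $L^2$ norm for this common law. Under $\cM_Y$, use the population that puts weight $m^2/t^2$ at $t$ and the rest at $0$. Under $\cM_X$, use the population that puts weight $m^2/(\gamma^2t^2+s^2)$ on $\mathcal N(\gamma t,s^2)$ and the rest at $0$; there $\E[V\mid X]=\gamma W$. The two choices give
\[
\|t-\bar h\|\le\frac tm\,R_m(h),\qquad\|\gamma W-\bar h\|\le\frac{\sqrt{\gamma^2t^2+s^2}}m\,R_m(h).
\]
The mean of $t-\gamma W$ is $(1-\gamma^2)t$. By the triangle inequality,
\[
(1-\gamma^2)t\le\|t-\gamma W\|\le\frac{t+\sqrt{\gamma^2t^2+s^2}}m\,R_m(h).
\]
Divide by $t$ and let $t\to\infty$.

(b) Put $M=\max\{|W|,|V|\}$. The identity
\[
W-V=\min\{W-\gamma V,\gamma W-V\}+(1-\gamma)\max\{W,-V\},
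\]
together with its mirror image, gives $|W-V|\le\Delta+(1-\gamma)M$. By (\ref{delta}),
\[
\E_t[\Delta^2]\le s^2\int_0^\infty\min\{1,8e^{-z/6}\}\,dz=s^2(6+6\log8)<(4.3s)^2 .
\]
Let $\bar\Phi$ be the standard normal upper tail function. Averaging over the subjects above $t$ gives $\PP_t\{W\ge z\}\,\bar\Phi(t)\le\bar\Phi(z)$. Averaging over those below $t$ gives $\PP_t\{W\le-z\}\,\bar\Phi(-t)\le\bar\Phi(z)$. The same bounds hold for $V$. Hence, for $u\ge0$,
\[
\PP_t\{M\ge|t|+u\}\le4\,\bar\Phi(|t|+u)/\bar\Phi(|t|)\le4e^{-u^2/2},
\]
and so $\E_t[(M-|t|)_+^2]\le2+2\log4<2.2^2$. Minkowski's inequality now gives
\[
R_m(\tilde Y^\star)\le4.3s+(1-\gamma)(m+2.2).
\]
The claim follows because $1-\gamma\le s$.

(c) Write $\bar h=\beta_0+\beta W+\lambda^{\mathsf T}X^\perp$. At the traits $t=\pm m$, the mean of $V-\bar h$ is $\pm m(1-\beta\gamma)-\beta_0$ under $\cM_Y$, and $\pm m(\gamma-\beta)-\beta_0$ under $\cM_X$. Choosing the worse sign in each case gives the bound. Finally, $1-\beta\gamma>1-\gamma$ if $\beta<1$, and $\beta-\gamma>1-\gamma$ if $\beta>1$. The LSLP has $\beta=\gamma$.
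\end{proof}

Thus, as $m\to\infty$, the worst-case mean-squared error of the LSLP exceeds that of the MALP by a factor of at least $(1+\gamma)^2$. The remainder in (b) makes this a statement about large shifts. In the classical linear model the optimality is exact, and it begins at a moderate shift.

\begin{prop}
\label{prop:exact}
Restrict the supremum in $R_m$ to representations in which $\PP_t$ is normal, with mean linear in $t$ and constant covariance matrix. For $m\ge1$, the MALP then minimizes $R_m$ among linear predictors if and only if $m^2\ge1+1/\gamma$.
\end{prop}

\begin{proof}
Conditional independence gives $\E_t[W]=\ell t$ and $\E_t[V]=(\gamma/\ell)t$ for some $\ell\in[\gamma,1]$, and each such $\ell$ occurs. It also gives $0=\Cov[X^\perp,V]=(\gamma/\ell)\Cov[X^\perp,T]$, so $X^\perp$ is independent of $(T,W,V)$. In the notation of the preceding proof, a nonzero $\lambda$ or $\beta_0$ can then only increase the worst-case error. For $\bar h=\beta W$,
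\[
R_m^2=1-2\beta\gamma+\beta^2+(m^2-1)\max_{\gamma\le\ell\le1}(\gamma/\ell-\beta\ell)^2 ,
\]
which is convex in $\beta$. Near $\beta=1$, the maximum equals $(1-\beta\gamma)^2$ for $\beta\le1$ and $(\beta-\gamma)^2$ for $\beta\ge1$. The right derivative at $1$ is $2m^2(1-\gamma)>0$. The left derivative is $2(1-\gamma)\{1-\gamma(m^2-1)\}$, which is nonpositive exactly when $m^2\ge1+1/\gamma$.
\end{proof}

For $\gamma=0.783$ the threshold is $m\approx1.51$.

\begin{rmk}
Section 4.1 of \cite{Kim} conjectures that the estimated MALP always has at least the asymptotic variance of the estimated LSLP. This fails, even within monotone models. Let $X$ and $\epsilon$ be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $Y=\gamma X+s\epsilon$. All third moments vanish, and $\Var[Y^2-X^2]=\frac85s^4+4\gamma^2s^2$. By Proposition 2 of \cite{Kim}, the estimated MALP has asymptotic variance $2(1-\gamma)+\frac14x_0^2\Var[Y^2-X^2]$ at $x_0$. That of the estimated LSLP is $s^2(1+x_0^2)$. The difference is $(1-\gamma)^2\{1-\frac35(1+\gamma)^2x_0^2\}$, which is negative at $x_0=3/2$ for every $\gamma\in(0,1)$.
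\end{rmk}

\section{Concluding Remarks}
\label{sec:conclusions}

When two instruments measure one trait monotonically and with independent errors, a single pair of readings per reference subject is enough to give prediction limits that hold for every subject. Over the classes of Section \ref{sec:properties}, these limits have the minimax order of width, and the minimax constant as $\alpha\to0$. Under normality, the same premise gives the MALP a justification that does not mention the CCC. The data cannot say which instrument carries the error, and the MALP is the asymptotically minimax response to that ignorance when the population may change substantially.

The assumptions matter. Without monotonicity, the law of the new subject's readings is unrelated to the reference data. Without independence, the reference subjects could have identical errors on the two instruments while the new subject has opposite errors. Our results are also theoretical. The constant $C$ in (\ref{upper}) has not been optimized, and at conventional values of $\alpha$ and $n$ the band may be considerably wider than its leading term suggests.

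Three problems remain open. First, the factor $\sqrt2$ is a worst case over sub-Gaussian errors. At the normal distribution itself, Corollary \ref{cor:normal} places the best asymptotic inflation of $z_\alpha$ between $1$ and $\sqrt{3/2}$, and we do not know its value. Second, how should (\ref{quadrant}) be modified when the errors have a bounded amount of dependence, or when the trait has several dimensions? Third, which predictor replaces the MALP in Theorem \ref{thm:malp} when the observed distribution is not normal?

\appendix

\section{Proof of Theorem \ref{thm:width}}
\label{app:width}

\subsection{The Lower Bound}

Let $B$ have subject-level coverage $1-\alpha$, and let $\pi$ be uniform on $[-1,1]$. Coverage for fixed reference traits implies coverage when they are drawn from $\pi$. In both constructions below, the new subject has $t_0=0$.

\emph{The error term.} Let $Z$ and $Z'$ be independent variables with values in $[0,1/2]$, each with $\PP\{Z>u\}=S(u)/2$ for $0\le u<1/2$. Each equals $0$ with probability $1/2$. Define a model by
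\[
X=t+Z\,1\{t\ge0\},\qquad Y=t-Z'\,1\{t\le0\}.
\]
For fixed $Z$ and $Z'$, both readings increase with $t$, so the model is monotone. Condition (C2) holds for all $t$. For $t\ne0$, the difference $X-Y$ has the law of $Z$, so (C3) holds and the pair belongs to $\cP$. At $t=0$, where the error passes from one instrument to the other, both errors are present: $(X_0,Y_0)=(Z,-Z')$.

Suppose that $\rad(B)<w<1/2$. Given $(X_0,Y_0)$, we have $B(X_0)\subseteq[X_0-w,X_0+w]$ with probability at least $1/2$, because $X_0\in[0,1/2]$ and $\zeta\le1/2$. Therefore
\[
\alpha\ge\tfrac12\PP\{Z+Z'>w\}\ge\tfrac18\max\{S(w/2)^2,\,S(w)\}=\tfrac18\exp\{-(w/(k_\kappa\tau))^\kappa\}.
\]
So $w\ge k_\kappa\tau\log^{1/\kappa}\{1/(8\alpha)\}$. Letting $w\downarrow\rad(B)$ gives the first bound.

\emph{The sampling term.} Let $h=\min\{1/2,1/(10n\alpha)\}$, and suppose that $\rad(B)<h$. The error-free model $\cM_0$, in which $X=Y=t$, belongs to $\cP$ when paired with $\pi$. Under it, $0\notin B(h)$ with probability at least $1/2$.

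Let $\cM_1$ agree with $\cM_0$, except that a subject with $0\le t<h$ has $X=h$ with probability $5\alpha$. This model is monotone. The reference samples under $\cM_0$ and $\cM_1$ can be coupled so that they differ with probability at most $n(h/2)(5\alpha)\le1/4$. Under $\cM_1$, therefore, $0\notin B(h)$ with probability at least $1/4$. The new subject independently yields $(h,0)$ with probability $5\alpha$. It is thus missed with probability at least $5\alpha/4$, a contradiction. Hence $\rad(B)\ge h$. \qed

\subsection{The Upper Bound}

Let $w\le1/2$ be the right side of (\ref{upper}). The constants $C_1,C_2,C_3$ below depend only on $(\varepsilon,\kappa,\Lambda,\zeta)$, and $C$ is chosen last. We show that
\begin{equation}
\label{goal}
\PP\{(x,y)\in\hat B^-\}\le\zeta/2\qquad\text{whenever }x-y=w\text{ and }[y,x]\subseteq[-1,1].
\end{equation}
This suffices. For $|x|\le1/2$, it excludes $(x,x-w)$ and hence every point below it. Since $\cP$ is symmetric in the instruments, the corresponding statement for $\hat B^+$ excludes $(x,x+w)$ and every point above it.

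\emph{Step 1: a grid of quadrants.} Choose $\eta\in(0,1)$ and an integer $J\ge2$ such that
\[
\lambda=(1-\eta)^{-1/\kappa}\frac J{J-1}<1+\varepsilon,
\]
and put $d=\lambda k_\kappa\tau\log^{1/\kappa}(1/c_\alpha)$. As $\alpha\to0$ we have $\log(1/c_\alpha)\sim\log(1/\alpha)$, and $\log(1/c_\alpha)$ is bounded when $\alpha$ is bounded away from $0$. So $d\le(1+\varepsilon)k_\kappa\tau\log^{1/\kappa}(1/\alpha)+C_1\tau$. For $C>C_1$, it follows that
\begin{equation}
\label{gap}
g=w-d\ge(C-C_1)K\Big(\tau+\frac r{n\alpha}\Big)>0 .
\end{equation}
For $j=0,\ldots,J$, put
\[
u_j=jd/J,\qquad v_j=d-u_j,\qquad x_j=y+u_j,\qquad y_j=x-v_j .
\]
Then $y_j-x_j=g$ and $[x_j,y_j]\subseteq[y,x]$.

\emph{Step 2: the central counts are large.} By (C2), a subject with trait in $[x_j,y_j]$ has $X\ge x_j$ and $Y\le y_j$ with probability at least $1/4$. By (C1), the binomial count $N(x_j,y_j)$ therefore has mean at least $ng/(4\Lambda)$. Chebyshev's inequality shows that
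\begin{equation}
\label{central}
N(x_j,y_j)\ge\frac{ng}{8\Lambda},\qquad j=0,\ldots,J,
\end{equation}
fails with probability at most $16\Lambda(J+1)/(ng)$. Since $ng\ge C-C_1$, this is at most $\zeta/4$ when $C$ is large.

\emph{Step 3: the tail counts are small.} Fix $z\in\R$ and $u\ge0$, and put $p(t)=\PP_t\{X\ge z+u,\,Y\le z\}$. The following bounds hold for $\pi$-almost every $t$. If $z\le t\le z+u$, then $p(t)\le2S(u)$ by (C3). If $t>z+u$, independence, (C2) and (C3) give
\[
p(t)\le\PP_t\{Y\le z\}\le2\PP_t\{X\ge t,\,Y\le z\}\le4S(t-z).
\]
Similarly, $p(t)\le4S(z+u-t)$ if $t<z$. By (C1),
\[
H(z+u,z)\le\Lambda\Big\{2uS(u)+8\int_u^\infty S(v)\,dv\Big\}\le C_2\,\tau\,S(u)^{1-\eta}.
\]
The last step uses the fact that $\sup_v vS(v)^\eta$ and $\int_0^\infty S(v)^\eta dv$ are finite multiples of $\tau$. Put $C_3=8(J+1)C_2/\zeta$. By Markov's inequality,
\begin{equation}
\label{tails}
N(x_j,y)\le C_3n\tau S(u_j)^{1-\eta},\qquad N(x,y_j)\le C_3n\tau S(v_j)^{1-\eta},\qquad j=0,\ldots,J,
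\end{equation}
fails with probability at most $\zeta/4$.

\emph{Step 4: no pair in $\cA_\alpha$ is compatible.} Suppose that (\ref{central}) and (\ref{tails}) hold, and let $(a,b)\in\cA_\alpha$. Define $u,v\ge0$ by $S(u)^{1-\eta}=b$ and $S(v)^{1-\eta}=a$. Since $ab\ge c_\alpha$,
\[
u+v\le k_\kappa(u^\kappa+v^\kappa)^{1/\kappa}\le k_\kappa\tau\Big\{\frac{\log(1/c_\alpha)}{1-\eta}\Big\}^{1/\kappa}=d-\frac dJ .
\]
Let $j$ be the smallest index with $u_j\ge u$. Then $u_j\le u+d/J$, so $v_j\ge v$. Using (\ref{tails}) and $a,b\ge\alpha/8$, we get
\[
K\Big\{\frac{r+N(x_j,y)}b+\frac{r+N(x,y_j)}a\Big\}\le K\Big(\frac{16r}\alpha+2C_3n\tau\Big).
\]
If $C-C_1>8\Lambda\max\{16,2C_3\}$, then by (\ref{gap}) and (\ref{central}) the right side is strictly less than $N(x_j,y_j)$. Hence (\ref{compatible}) fails at $(x',y')=(x_j,y_j)$. Since $(a,b)\in\cA_\alpha$ was arbitrary, $(x,y)\notin\hat B^-$. This proves (\ref{goal}). \qed

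\end{document}
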